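# Beyond Message Trees: A Square-Root Law for the Energy of Parity Forwarding in Gaussian Networks of Bounded Fan-Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a subpolynomial factor, how much energy the parity forwarding protocols of Razaghi and Yu can waste in a Gaussian network with $K$ relays in which each transmitter is heard by at most $D$ receivers. The gains are scalar and known, the noises are independent, and the cost is the total transmit energy per bit with no bandwidth limit. For every fixed $D\ge2$, the worst-case ratio between the best parity forwarding protocol and the best code is $K^{1/2+o(1)}$. The lower bound is an explicit network in which relays compute the same Reed–Muller parity from disjoint observations and transmit it coherently. On this network, noisy network coding, distributed decode-and-forward, their combination by Lee and Chung, and linear relaying also lose a factor $K^{1/2-o(1)}$. Conversely, for fixed $D$, no code improves on the multihop protocol by more than a factor $O(\sqrt K\log^{3/2}K)$.

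## I. Introduction

A Gaussian relay network has a source, numbered $0$, relays $1,\dots,K$, and a destination $K+1$. In each channel use, node $j\ge1$ observes
$$Y_j=\sum_{i\ne j}h_{ij}X_i+Z_j .$$
The real gains $h_{ij}$ are known to all nodes, and the noises are independent standard Gaussians. The source does not receive and the destination does not transmit. A pair $(i,j)$ with $h_{ij}\neq0$ is a *link*, and a path of links from the source to the destination is assumed to exist. The *fan-out* is the largest number of links leaving a node. The number of links entering a node is not restricted.

The decode-and-forward (DF) strategy of Cover and El Gamal [2] was extended to many relays by the multihop protocol of Xie and Kumar [3], in which every participating relay decodes the whole message. Razaghi and Yu [1] relaxed this requirement. In their parity forwarding protocols, relays decode and send bin indices, or parities, which are organized in a message tree. Relays that know the same parity can send it coherently. Later schemes for general networks include noisy network coding [8], distributed DF [9], and a common generalization due to Lee and Chung [10].

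Coherent transmission matters most when energy is scarce. With one relay, DF is within a factor of two of the minimum energy per bit [4], and linear relaying can improve on it [4], [11]. Parallel relays at low power are treated in [6], [7]. Niesen and Diggavi [6] show that partial DF can lose a factor of order $K$ there. That loss arises when many relays hear one transmitter, and bursty amplify-and-forward removes it. For arbitrary topologies, Avestimehr, Diggavi and Tse [5] approximate capacity within a factor $2d(d+1)$, where $d$ is the maximum degree. Since $d$ counts incoming links, this factor can be of order $K^2$ even at fan-out two.

This paper shows that, at any fixed fan-out $D\geq 2$, the energy per bit of parity forwarding can be reduced by a factor $K^{1/2-o(1)}$ in some networks, and by at most $O(\sqrt K\log^{3/2}K)$ in all of them. The network that gives the first statement also separates the new code from the schemes of [8]–[10], with arbitrary input distributions, and from linear relaying of any block length.

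The gain comes from the algebraic relations among parities. Beamforming from $\Delta$ relays divides the energy of a transmission by $\Delta$, but supplying those relays with replicas multiplies the preceding traffic by $\Delta$. A symbol of a Reed–Muller codeword, however, can be computed from each of very many disjoint sets of other symbols. One codeword with modest redundancy therefore supplies a large beamforming group for every one of its symbols. We prove that a message tree cannot imitate this.

Network coding is known to save energy for multicast [12] and for multiple unicasts [13]. Here there is a single unicast, for which coding gives no advantage in a wired network. The property of Reed–Muller codes that we use is classical in local decoding [14], [15]. The converse builds on an observation of [6]: placing some transmitters on the receiving side of a cut limits the coherent gain of the others. We combine it with region growing [17] and Maurey's sampling argument [18].

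Section II expresses the multihop and parity forwarding protocols in terms of energy. Section III gives the construction and compares it with all message trees. Section IV proves the converse for arbitrary topologies. Section V examines the later schemes, and Section VI concludes.

## II. Multihop and Parity Forwarding: An Energy Viewpoint

### A. Energy per Bit

Rates are in nats. Let $P$ denote the sum of the average powers of all transmitters. Define
$$\mathcal E^*=\inf \frac{P}{2R},$$
where the infimum is over achievable pairs $(R,P)$ with $R>0$. The minimum energy per bit is $(2\ln2)\,\mathcal E^*$, and a single link of gain $h$ has $\mathcal E^*=1/h^2$. Restricting the infimum to multihop or parity forwarding protocols defines $\mathcal E_{\rm MH}$ and $\mathcal E_{\rm PF}$. Both are optimized over the set of participating relays, their order, and the input distribution. By [1, Sec. V-A],
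$$\mathcal E^*\le\mathcal E_{\rm PF}\le\mathcal E_{\rm MH}.$$

One standard estimate is used throughout. If $Z$ is a standard Gaussian vector independent of $(\sigma,W)$, then for any function $\phi$,
$$I(\sigma;\sigma+Z\mid W)\le\tfrac12\,\mathbb E\|\sigma-\phi(W)\|^2. \tag{1}$$

### B. Routes and the Multihop Protocol

A *route* from $b$ to $v$ is a list of distinct nodes $b=v_0,\dots,v_r=v$. As in cooperative routing [16], its cost is
$$\sum_{k=1}^r\frac1{g_k},\qquad g_k=\sum_{i<k}h_{v_iv_k}^2 .$$
Let $d(b,v)\in[0,\infty]$ be the least cost, with $d(b,b)=0$. Routes can be concatenated, keeping only the first occurrence of each node and stopping at the target. This increases no term of the cost. Hence $d$ obeys the triangle inequality, and for any set $A$ of nodes with links to $j$,
$$d(b,j)\le\sum_{i\in A}d(b,i)+\Big(\sum_{i\in A}h_{ij}^2\Big)^{-1}. \tag{2}$$

Along a route from the source to the destination, the multihop protocol [3] achieves
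$$\min_{1\le k\le r} I(X_{v_0},\dots,X_{v_{k-1}};Y_{v_k}\mid X_{v_k},\dots,X_{v_{r-1}}).$$
Take independent $\xi_k\sim\mathcal N(0,\epsilon)$ and set $X_{v_i}=\sum_{k>i}h_{v_iv_k}\xi_k/g_k$. The total power is $\epsilon\sum_k1/g_k$. The variable $\xi_k$ enters $Y_{v_k}$ with coefficient one and is independent of the conditioning, so the rate is at least $\frac12\ln(1+\epsilon)$. Letting $\epsilon\to0$ gives
$$\mathcal E_{\rm MH}\le d(0,K+1). \tag{3}$$

### C. Message Trees

We next recall the protocols of [1]. The messages form a finite rooted tree. Message $a$ has rate $R_a$, and the root is the source message, of rate $R$. Let $T_a$ consist of $a$ and its descendants. A set of messages is *closed* if it contains the descendants of its members. The *tops* of a set $U$ are its members with no proper ancestor in $U$, and $c(U)$ is the sum of their rates.

Each message is assigned to a transmitter no earlier than that of its parent. Receiver $k$ knows a closed set $\mathcal K_k$, whose tops form its decoding set and are assigned to earlier nodes. The destination knows the root, and an unused relay knows nothing. Let $\mathcal T_k$ be the part of $\mathcal K_k$ assigned to nodes before $k$.

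Message $b$ has a codeword variable $W_b$, drawn conditionally on the collection $C_b$ of variables onto which it is superposed. Each channel input is one of these variables. As the encoding in [1] presupposes, a node must know every message on which its codeword depends, directly or through superposition. By [1, Theorem 3], the rates are achievable if
$$c(\mathcal K_k)\le c(\mathcal I)+\sum_{b\in\mathcal T_k\setminus\mathcal I}I(W_b;Y_k\mid C_b) \tag{4}$$
for every receiver $k$ and every $\mathcal I\subseteq\mathcal T_k$ that is closed within $\mathcal T_k$. These are the rates that define $\mathcal E_{\rm PF}$.

List the messages in the order in which their codebooks are generated. We may write $W_b$ as a function of $(C_b,\xi_b)$, with the $\xi_b$ independent. Then $X_k$ is a function of $(\xi_b:b\in\mathcal K_k)$. Put
$$u_k(b)=I(\xi_b;Y_k\mid\xi_{<b}),$$
and extend $u_k$ additively to sets. Since $C_b$ is a function of $\xi_{<b}$, independence gives
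$$I(W_b;Y_k\mid C_b)\le I(\xi_b;Y_k,C_b)\le u_k(b).$$

Let $a$ be a top of $\mathcal K_k$ and let $U$ be closed. Apply (4) to $\mathcal I=\mathcal T_k\setminus(T_a\setminus U)$. The tops of $\mathcal I$ are the other tops of $\mathcal K_k$, together with those tops of $U\cap T_a$ that lie in $\mathcal T_k$. Cancelling the rates of the former yields
$$R_a\le c(U\cap T_a)+u_k(T_a\setminus U). \tag{5}$$
Only this consequence of (4) is needed below.

## III. Reed–Muller Parities in a Layered Network

*Example:* Suppose that three relays hold $a$, $b$ and $a\oplus b$, where $a$ and $b$ are the two halves of the message. Each symbol can be obtained in two disjoint ways: by copying it, or by adding the other two. Two helpers can therefore beamform each symbol to a new relay. With unit gains, the three new relays are served at cost $3\cdot\frac12\cdot\frac12=\frac34$, and the step can be repeated. Renewing two full replicas by two-fold beamforming costs $2\cdot\frac12=1$. The construction below enlarges this saving.

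### A. The Network

Let $q$ be a power of two, let $m\ge2$, and set
$$Q=q^m,\qquad \Delta=\frac{Q-1}{q-1},\qquad L=\lceil\log_2\Delta\rceil+1 .$$
Each point $p\in\mathbb F_q^m$ lies on $\Delta$ affine lines $\ell$, and the sets $\ell\setminus\{p\}$ are pairwise disjoint. The network $\mathsf N(q,m)$ is built as follows.

- For $0\le l\le L$, layer $l$ has one *hub* $(l,p)$ for each point $p$.
- For $1\le l\le L$, hub $(l,p)$ hears exactly $\Delta$ *helpers* $(l,p,\ell)$, one for each line $\ell\ni p$. These links have gain one, and a helper is heard by no other node.
- For $1\le l\le L$, hub $(l-1,x)$ is the root of a binary tree of links. Its leaves are the $Q-1$ helpers $(l,p,\ell)$ with $x\in\ell\setminus\{p\}$. Its other $Q-3$ vertices are new relays, called *repeaters*.
- The source feeds layer $0$ through a binary tree with $Q-2$ repeaters. The destination hears the hubs of layer $L$.

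All links other than those from helpers to hubs are called *strong*. Their squared gain is $\Delta$ times the number of strong links. The fan-out is two, and the number of relays is
$$(L+1)Q+LQ\Delta+LQ(Q-3)+Q-2\le2LQ^2 .$$
Write $P_l$ for the total power of the helpers of layer $l$.

### B. Encoding and Decoding

The message is a long sequence of polynomials $f$ over $\mathbb F_q$, each in $m$ variables and of total degree at most $q-2$. The space of such polynomials has dimension
$$\kappa=\binom{q-2+m}{m}\ge\frac{(q-1)q^{m-1}}{m!}\ge\frac{Q}{2\,m!}.$$
Hub $(l,p)$ is to learn the sequence of values $f(p)$, whose length is a fraction $1/\kappa$ of the message length.

The restriction of $f$ to a line has degree at most $q-2$, and $\sum_{t\in\mathbb F_q}t^i=0$ for $0\le i\le q-2$. In characteristic two, this gives
$$f(p)=\sum_{x\in\ell\setminus\{p\}}f(x)\qquad\text{for every line }\ell\ni p. \tag{6}$$

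Each transmission uses its own time slot and a point-to-point Gaussian code of small spectral efficiency. The source sends the message to layer $0$, and each hub sends its values down its tree. Helper $(l,p,\ell)$ decodes the $q-1$ sequences that reach it and adds them. By (6), all helpers of $(l,p)$ obtain the same sequence. They send one common codeword simultaneously, so the received energy is $\Delta$ times the total transmitted energy. Finally, the destination collects the values from layer $L$ and interpolates.

The number of transmissions is fixed, so the error probability vanishes as the message length grows. The helpers of one layer contribute $Q/(\kappa\Delta)$ to $P/(2R)$ in the limit of small spectral efficiency. A strong link carries at most the whole message, so all strong links together contribute at most $1/\Delta$.

**Theorem 1 (Energy of the Reed–Muller Protocol).** *In $\mathsf N(q,m)$,*
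$$\frac L\Delta\le\mathcal E^*\le\frac{3L\,m!}{\Delta}.$$

*Proof:* The protocol above costs at most $(2L\,m!+1)/\Delta$. For the lower bound, cut the links entering the hubs of layer $l$. The cut-set bound, (1) and the Cauchy–Schwarz inequality give $R\le\Delta P_l/2$. Sum over $l$. ∎

### C. Message Trees versus Reed–Muller Parities

Fix any parity forwarding protocol. We follow the messages that are known to many helpers, and show that they can be covered at a cost proportional to the power spent.

A *weight* $w$ assigns a nonnegative number to each message and is extended additively to sets. Let $|w|$ be its total. Its *shadow* is the closed set
$$S(w)=\bigcup\{T_a:\ w(T_a)\ge R_a\}.$$
The shadow grows with $w$. Every top $a$ of $S(w)$ satisfies $R_a\le w(T_a)$, so $c(S(w))\le|w|$.

**Lemma 1 (Shadows).**

1. *If $u$ is the restriction of $u_k$ to the complement of $S(w)$, then $\mathcal K_k\subseteq S(w+u)$.*
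2. *If every transmitter heard by $k$ knows only messages in $S(w)$, then $\mathcal K_k\subseteq S(w)$.*
3. *Given finitely many weights $v_x$ and an integer $s\ge1$, there is a weight $v$ with $|v|\le\frac1s\sum_x|v_x|$ such that $S(v)$ contains every message lying in at least $s$ of the sets $S(v_x)$.*

*Proof:* For part 1, let $a$ be a top of $\mathcal K_k$ outside $S(w)$. The tops of $S(w)\cap T_a$ are tops of $S(w)$ and have disjoint subtrees, so $c(S(w)\cap T_a)\le w(T_a)$. By (5), $R_a\le(w+u)(T_a)$.

In part 2, $Y_k$ is a function of $Z_k$ and $(\xi_b:b\in S(w))$. Hence $u=0$ in part 1.

For part 3, let $\nu(a)$ count the sets $S(v_x)$ containing $a$, and let $U_r=\{a:\nu(a)\ge r\}$. Let $a'$ be the parent of $a$, with $\nu(a')=0$ if $a$ is the root. Then $a$ is a top of exactly $\nu(a)-\nu(a')$ of the sets $U_r$, $r\geq1$, and of equally many sets $S(v_x)$. Therefore
$$\sum_{r\ge1}c(U_r)=\sum_xc(S(v_x))\le\sum_x|v_x| .$$
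Choose $r\le s$ with $c(U_r)\le\frac1s\sum_x|v_x|$, and let $v$ put weight $R_a$ on each top $a$ of $U_r$. Then $U_s\subseteq U_r\subseteq S(v)$. ∎

Part 3 relies on each parity having a single parent. The next lemma is a form of the variance drop inequality [19].

**Lemma 2 (Limited Coherence).** *Suppose that each message outside a set $U$ is known to at most $s$ helpers of hub $k$. Then $\sum_{b\notin U}u_k(b)\le\frac s2\sum_i\mathbb EX_i^2$, where $i$ runs over these helpers.*

*Proof:* By independence, additional conditioning on $\xi_U$ cannot decrease $u_k(b)$ for $b\notin U$. The chain rule and (1) give
$$\sum_{b\notin U}u_k(b)\le I(\xi;Y_k\mid\xi_U)\le\tfrac12\,\mathbb E\operatorname{Var}\Big(\sum_iX_i\,\Big|\,\xi_U\Big).$$
For $b\notin U$, let $M_{ib}=\mathbb E[X_i\mid\xi_U,\xi_{\le b}]-\mathbb E[X_i\mid\xi_U,\xi_{<b}]$. These martingale differences are orthogonal for distinct $b$, and $M_{ib}=0$ unless helper $i$ knows $b$. The expected variance is thus
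$$\sum_b\mathbb E\Big(\sum_iM_{ib}\Big)^2\le s\sum_{i,b}\mathbb EM_{ib}^2\le s\sum_i\mathbb EX_i^2. \qquad ∎$$

**Theorem 2 (Energy of Message Trees).** *In $\mathsf N(q,m)$,*
$$\mathcal E_{\rm PF}\ge\frac1{6(L+1)q}.$$

*Proof:* Let $s_l=2^{L-l}$. We construct weights $w_1,\dots,w_L$ such that each message outside $S(w_l)$ is known to at most $s_l$ helpers of any one hub in layer $l$. Since $s_1\ge\Delta$, we may take $w_1=0$.

Given $w_l$, let $z_x$ be the restriction of $u_{(l,x)}$ to the complement of $S(w_l)$. By Lemma 2,
$$\sum_x|z_x|\le s_lP_l/2. \tag{7}$$
By parts 1 and 2 of Lemma 1, hub $(l,x)$ and its repeaters know only messages in $S(w_l+z_x)$. For $l<L$, helper $(l+1,p,\ell)$ therefore knows only messages in
$$S\Big(w_l+\sum_{x\in\ell\setminus\{p\}}z_x\Big)\subseteq S\big((1+\tfrac1L)w_l\big)\ \cup\bigcup_{x\in\ell\setminus\{p\}}S\big((L+1)q\,z_x\big). \tag{8}$$
To check the inclusion, suppose that the weight on the left gives $T_a$ at least $R_a$. Then either $w_l(T_a)\ge R_aL/(L+1)$, or some $z_x(T_a)\ge R_a/((L+1)q)$.

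Apply part 3 of Lemma 1 to the $Q$ weights $(L+1)q\,z_x$ with $s=s_{l+1}$. By (7), the resulting weight has $|v|\le(L+1)qP_l$. Set
$$w_{l+1}=(1+1/L)\,w_l+v.$$
A message outside $S(w_{l+1})$ lies outside $S((1+1/L)w_l)$, and in fewer than $s_{l+1}$ of the sets $S((L+1)q\,z_x)$. The punctured lines through $p$ are disjoint. By (8), fewer than $s_{l+1}$ helpers of $(l+1,p)$ know this message, which completes the induction.

At $l=L$, Lemma 1 places the destination's knowledge inside $S(w_L+\sum_xz_x)$. This shadow must contain the root. Since $(1+1/L)^L<3$,
$$R\le|w_L|+P_L/2\le3(L+1)q\,P. \qquad ∎$$

For a large $K$, choose $m=\lceil\sqrt{\ln K/\ln\ln K}\,\rceil$, and let $q$ be the largest power of two with $q^m\le\sqrt K/\log_2K$. Then $2LQ^2\le K$. Adding isolated relays gives a network $\mathsf N_K$ with exactly $K$ relays. Write
$$\eta=\sqrt{\ln K\,\ln\ln K}.$$
Each of $q$, $m!$, $2^m$ and $L$ is $e^{O(\eta)}$, and $\Delta\ge Q/q\ge\sqrt K/(2^mq\log_2K)$. Theorems 1 and 2 now show that in $\mathsf N_K$,
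$$\mathcal E^*\le K^{-1/2}e^{O(\eta)},\qquad \mathcal E_{\rm PF}\ge e^{-O(\eta)}. \tag{9}$$

## IV. Arbitrary Networks of Bounded Fan-Out

Consider now any network with $K\geq 1$ relays, $N$ links and fan-out at most $D$. Cycles and gains of either sign are allowed. Set
$$d^*=d(0,K+1)<\infty,\qquad \Lambda=\ln(2K+2).$$
In view of (3), it suffices to bound $d^*$ in terms of the energy of an arbitrary code.

### A. The Cut-Set Bound in Geometric Form

Take a code of length $n$, rate $R$ and error probability $\epsilon$. Let $\Omega$ contain the destination but not the source. Fano's inequality and the cut-set argument [20, Sec. 15.10] give
$$nR(1-\epsilon)-\ln2\le\sum_{t=1}^nI(X_t;Y_{\Omega,t}\mid X_{\Omega,t}),$$
where $X_t$ collects all inputs at time $t$. Regard
$$x_i=\frac{X_i^n}{\sqrt{2\,(nR(1-\epsilon)-\ln2)}}$$
as a vector in the Hilbert space of square-integrable random sequences, with $x_{K+1}=0$. Put $E=\sum_i\|x_i\|^2$. Along a sequence of codes achieving $(R,P)$, we have $\limsup E\le P/(2R)$. Define
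$$\psi_j(\Omega)=\operatorname{dist}^2\Big(\sum_ih_{ij}x_i,\ \operatorname{span}\{x_i:i\in\Omega\}\Big),$$
which is nonincreasing in $\Omega$. By (1), the cut-set inequality implies
$$\sum_{j\in\Omega}\psi_j(\Omega)\ge1\qquad\text{whenever }K+1\in\Omega,\ 0\notin\Omega. \tag{10}$$

For any set $\Omega\not\ni0$ and node $v\notin\Omega\cup\{0\}$, the cost of adjoining $v$ is
$$F(v\mid\Omega)=\min_{\Omega'\supseteq\Omega\cup\{v\},\ 0\notin\Omega'}\ \sum_{j\in\Omega'\setminus\Omega}\psi_j(\Omega').$$
Thus (10) says that $F(K+1\mid\emptyset)\ge1$.

Let $t_j$ be the number of transmitters heard by $j$, and let $E_j$ be the sum of $\|x_i\|^2$ over them. Give node $j$ the mass
$$\omega_j=\frac{E_j}{DE}+\frac{t_j}N .$$
The fan-out bound gives $\sum_jE_j\le DE$, so the total mass is at most $2$.

Let $B(v,\rho)=\{b:d(b,v)<\rho\}$. Define $\Gamma$ as the least constant such that
$$\rho\,F(v\mid\Omega)\le\Gamma\,\omega\big(B(v,\rho)\setminus\Omega\big) \tag{11}$$
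for all $\Omega$ and $v$ as above and all $0<\rho\le\min\{d(0,v),d^*\}$. This constant is finite. Indeed, there are finitely many pairs $(\Omega,v)$, the radius is bounded, and the mass on the right is at least $\omega_v$. If $\omega_v=0$, then $v$ hears no one and $F(v\mid\Omega)=0$.

### B. Growing a Cut

We bound $\Gamma$ in terms of itself. A first cut is drawn around $v$. A random sample of the transmitters that cross it is then moved inside, which limits the coherent gain of the rest. The cost of moving them is bounded by (11).

Fix $\Omega$, $v$ and $\rho$ as in (11), and put $B=B(v,\rho)\setminus\Omega$. The source is not in $B$, so $|B|\le K+1$. Let $G=10\sqrt{\Lambda N}$.

*1) Choice of the Radius:* For $0<\theta<\rho$, let $\Omega_\theta=\Omega\cup B(v,\theta)$. For $j\in\Omega_\theta\setminus\Omega$, let $\delta_j=\theta-d(j,v)>0$. By the triangle inequality,
$$d(b,j)\ge\delta_j\qquad\text{for all }b\notin\Omega_\theta. \tag{12}$$
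Discard the values of $\theta$ that exceed some $d(j,v)$, $j\in B$, by less than $\rho/(2K+2)$. A set of measure at least $\rho/2$ remains. For each $j$, the integral of $1/\delta_j$ over the remaining $\theta>d(j,v)$ is at most $\Lambda$. Hence we can fix $\theta$ with
$$\sum_{j\in\Omega_\theta\setminus\Omega}\frac{\omega_j}{\delta_j}\le\frac{2\Lambda}\rho\,\omega(B). \tag{13}$$

*2) Transmitters Heard by One Receiver:* Fix $j\in\Omega_\theta\setminus\Omega$ and write $\delta=\delta_j$. In the rest of this subsection, $i$ ranges over the transmitters outside $\Omega_\theta$ that are heard by $j$. Set
$$\alpha_i=h_{ij}^2\delta,\qquad\rho_i=\alpha_i\delta/6 .$$
By (12), $1/h_{ij}^2\ge d(i,j)\ge\delta$, so $0<\alpha_i\le1$. For $b\notin\Omega_\theta$, let $A_b=\{i:d(b,i)<\rho_i\}$. Then
$$\sum_{i\in A_b}\alpha_i<2. \tag{14}$$
Otherwise some $A\subseteq A_b$ would have $2\le\sum_{i\in A}\alpha_i\le3$. Then (2) would give $d(b,j)<\delta/2+\delta/2$, contrary to (12).

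Call $i$ *eligible* if $i\notin A_0$ and $\alpha_i\ge G/t_j$. Three facts follow.

- By (14) with $b=0$, the $\alpha_i$ of the ineligible transmitters sum to at most $G+2$.
- By (14), each $A_b$ contains at most $2t_j/G$ eligible transmitters.
- An eligible $i$ has $0<\rho_i\le\min\{d(0,i),d^*\}$. In particular $i\neq0$, and (11) applies to $(\Omega_\theta,i,\rho_i)$.

*3) Sampling:* Select each eligible $i$ independently with probability $p_i=\alpha_i/G\le 1$. For each selected $i$, take a set attaining $F(i\mid\Omega_\theta)$. Do this for every $j\in\Omega_\theta\setminus\Omega$, and let $\Omega'$ be the union of $\Omega_\theta$ and all these sets. It contains $\Omega\cup\{v\}$ and omits the source. Monotonicity of $\psi$ gives
$$F(v\mid\Omega)\le\sum_{j\in\Omega_\theta\setminus\Omega}\Big[\psi_j(\Omega')+\sum_{i\text{ selected for }j}F(i\mid\Omega_\theta)\Big]. \tag{15}$$

We bound the expectations of the two terms for a fixed $j$. Let $\chi_i$ indicate that $i$ is selected for $j$. Modulo the span of the vectors indexed by $\Omega'$, the signal at $j$ equals
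$$\sum_{i\text{ ineligible}}h_{ij}x_i+\sum_{i\text{ eligible}}\Big(1-\frac{\chi_i}{p_i}\Big)h_{ij}x_i .$$
The random coefficients are independent, with mean zero and variance at most $1/p_i$. Moreover, $h_{ij}^2/p_i=G/\delta$. Applying the Cauchy–Schwarz inequality to the first sum, we obtain
$$\mathbb E\,\psi_j(\Omega')\le\frac{G+2}{\delta}\sum_{i\text{ ineligible}}\|x_i\|^2+\frac G\delta\sum_{i\text{ eligible}}\|x_i\|^2\le(G+2)DE\,\frac{\omega_j}\delta. \tag{16}$$

For the second term, use (11) and $p_i/\rho_i=6/(G\delta)$:
$$
\begin{aligned}
\sum_{i\text{ eligible}}p_iF(i\mid\Omega_\theta)
&\le\frac{6\Gamma}{G\delta}\sum_{b\notin\Omega_\theta}\omega_b\,\big|\{i\in A_b:i\text{ eligible}\}\big|\\
&\le\frac{6\Gamma}{G\delta}\cdot2\cdot\frac{2t_j}G\ \le\ \frac{24\,\Gamma N}{G^2}\cdot\frac{\omega_j}\delta .
\end{aligned}\tag{17}
$$

The following two theorems collect these estimates.

**Theorem 3 (Limit on the Gain over Multihop).** *In every Gaussian relay network with $K\ge1$ relays, $N$ links and fan-out at most $D$,*
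$$\mathcal E_{\rm PF}\le\mathcal E_{\rm MH}\le96\,D\sqrt N\,\ln^{3/2}(2K+2)\;\mathcal E^* .$$

*Proof:* Take expectations in (15), and insert (16), (17) and (13). Since $\Omega$, $v$ and $\rho$ were arbitrary,
$$\Gamma\le2\Lambda\Big[(G+2)DE+\frac{24\,\Gamma N}{G^2}\Big]\le2\Lambda(G+2)DE+\frac\Gamma2 .$$
As $\Gamma$ is finite and $G+2\le12\sqrt{\Lambda N}$, it follows that $\Gamma\le48D\sqrt N\Lambda^{3/2}E$.

Now apply (11) with $\Omega=\emptyset$, $v=K+1$ and $\rho=d^*$. By (10), $d^*\le2\Gamma$. Pass to the limit along a sequence of codes, take the infimum over $(R,P)$, and use (3). ∎

**Theorem 4 (Square-Root Law).** *Let $r_D(K)$ be the supremum of $\mathcal E_{\rm PF}/\mathcal E^*$ over Gaussian networks with $K$ relays and fan-out at most $D$. For $D\ge2$ and large $K$,*
$$\sqrt K\,e^{-O(\sqrt{\ln K\ln\ln K})}\le r_D(K)\le96\,D^{3/2}\sqrt{K+1}\,\ln^{3/2}(2K+2).$$
*In particular, $r_D(K)=K^{1/2+o(1)}$ whenever $2\le D\le K^{o(1)}$.*

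*Proof:* Combine (9) with Theorem 3 and $N\le D(K+1)$. ∎

Some restriction on $D$ is needed at both ends. For $D=1$, the nodes reachable from the source form a path, and multihop is optimal. For $D=K$, the parallel-relay network of [6] gives a loss of order $K$.

## V. Other Relaying Protocols on the Layered Network

This section shows that several schemes outside the message-tree class also miss the gain of Section III. Theorem 3 already limits what they can gain in any network of bounded fan-out.

### A. Noisy Network Coding and Distributed Decode-and-Forward

The scheme of Lee and Chung [10, Theorem 1] uses a distribution
$$p(x_0,v,u)\prod_{k\ge1}p(x_k\mid v_k)\,p(\hat y_k\mid x_k,u_k,v_k,y_k),$$
where $X,V,U$ denote the full tuples. Let $\Omega$ contain the destination but not the source, and let $\Sigma$ be the set of relays outside $\Omega$. Take both sets in the minimization of that theorem equal to $\Sigma$, and drop its nonpositive compression term. Every rate that the theorem provides then satisfies
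$$
\begin{aligned}
R\le{}&I(X_0,V_\Sigma;U_\Omega,X_\Omega,\hat Y_\Omega,Y_{K+1}\mid V_\Omega)
+I(X_\Sigma,U_\Sigma;\hat Y_\Omega,Y_{K+1}\mid X_0,X_\Omega,V,U_\Omega)\\
&-\sum_{k\in\Omega}I(U_k;X,V,U_{<k}\mid V_k,X_k,Y_k)-\tau(V_\Omega).
\end{aligned}\tag{18}
$$
Here $<k$ refers to the earlier members of $\Omega$, and $\tau(V_\Omega)=\sum_{k\in\Omega}I(V_k;V_{<k})$ is the total correlation. Constant $U,V$ give noisy network coding. The choice $V_k=X_k$ with constant $\hat Y_k$ gives distributed DF, with correlated inputs allowed.

**Theorem 5 (Energy of the Lee–Chung Scheme).** *In $\mathsf N(q,m)$, every distribution and positive rate satisfying (18) for all $\Omega$ have $P/(2R)\ge1/3$.*

*Proof:* Given $V_\Omega$, the tuple $X_\Omega$ is independent of $(X_0,V_\Sigma)$. Given $(X,V,U_\Omega)$, the tuple $U_\Sigma$ is independent of $(\hat Y_\Omega,Y_{K+1})$. The chain rule and data processing therefore bound the first line of (18) by
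$$I(X,V;U_\Omega,Y_\Omega\mid V_\Omega,X_\Omega)\le I(X;Y_\Omega\mid X_\Omega)+\sum_{k\in\Omega}I(U_k;X,V\mid V_\Omega,X_\Omega,Y_\Omega,U_{<k}).$$
The outputs depend on $(U,V)$ only through $X$. Each term of the last sum is thus at most the corresponding subtracted term in (18). Also $\tau(X_\Omega)\le\tau(V_\Omega)$ by data processing. Hence
$$R\le I(X;Y_\Omega\mid X_\Omega)-\tau(X_\Omega). \tag{19}$$

Put $I_l=\sum_pI(X;Y_{(l,p)})$. Let $\tau_l$ be the sum, over the hubs of layer $l$, of the total correlation of their helpers' inputs. Apply (19) with $\Omega$ consisting of the hubs of layer $l$ and all later nodes. Total correlation is superadditive over disjoint groups, so
$$\tau_{l+1}\le I_l\quad(1\le l<L),\qquad R\le I_L. \tag{20}$$

Consider one hub with output $Y$. Let its helpers have total power $P'$ and total correlation $\tau'$. Assign each helper independently and uniformly to one of three groups $A_1,A_2,A_3$. For every assignment, the chain rule gives
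$$\sum_{r=1}^3I(X_{A_r};Y)\le I(X;Y)+\tau'.$$
By (1),
$$I(X;Y\mid X_{A_r})\le\tfrac12\,\mathbb E\Big(\sum_iX_i-3\sum_{i\in A_r}X_i\Big)^2,$$
and the right side averages to $P'$ over the assignment. Adding these inequalities gives $3I(X;Y)\le I(X;Y)+\tau'+3P'$. Summing over the hubs and using (20),
$$I_{l+1}\le\tfrac12I_l+\tfrac32P_{l+1}.$$
Finally, $I_1\le\Delta P_1/2$ and $2^{L-1}\ge\Delta$. Thus $R\le I_L\le3P/2$. ∎

The proof is unchanged if all information quantities are conditioned on a time-sharing variable, or if the inputs are blocks of channel symbols.

### B. Linear Relaying

In linear relaying, each relay sends a linear function of its past observations, with deterministic coefficients that may vary with time. The source code and the block length are arbitrary. This class includes bursty amplify-and-forward.

**Theorem 6 (Energy of Linear Relaying).** *In $\mathsf N(q,m)$, every pair $(R,P)$ with $R>0$ achievable by linear relaying has $P/(2R)\ge1/3$.*

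*Proof:* Let $M$ be the message, and let $\sigma_l$ collect the noiseless received sequences of the hubs in layer $l$. With fresh standard Gaussian noise $Z_l'$, define
$$\gamma_l=2^{l-L},\qquad O_l=\sigma_l+Z_l'/\sqrt{\gamma_l},\qquad J_l=I(M;O_l).$$
Since $\gamma_L=1$, Fano's inequality gives $J_L\ge nR-o(n)$. By (1), $J_1\le\gamma_1\Delta nP_1/2\le nP_1/2$.

Helper $i=(l+1,p,\ell)$ sends
$$X_i^n=\sum_{x\in\ell\setminus\{p\}}B_{ix}Y^n_{(l,x)}+N_i,$$
where the $B_{ix}$ are matrices and $N_i$ is linear in the noises of the helper and of the repeaters feeding it. Estimate $X_i^n$ by $\sum_xB_{ix}O_{l,x}$. The error is
$$\sum_xB_{ix}\big(Z^n_{(l,x)}-Z'_{l,x}/\sqrt{\gamma_l}\big)+N_i .$$
It has mean zero, and its energy is
$$(1+1/\gamma_l)\sum_x\|B_{ix}\|_F^2+\mathbb E\|N_i\|^2\le(1+1/\gamma_l)\,\mathbb E\|X_i^n\|^2 .$$
The inequality holds because $\sigma_l$, the noises of the hubs in layer $l$, and $N_i$ are independent.

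Different helpers of one hub use disjoint sets of hubs and repeaters, so their errors are independent. By (1),
$$J_{l+1}\le J_l+I(\sigma_{l+1};O_{l+1}\mid O_l)\le J_l+\frac{\gamma_{l+1}}2\Big(1+\frac1{\gamma_l}\Big)nP_{l+1}\le J_l+\frac32nP_{l+1}.$$
Summing over $l$ gives $R\le3P/2$. ∎

By (9), the schemes of Theorems 5 and 6 need at least $K^{1/2-o(1)}$ times the minimum energy per bit in $\mathsf N_K$.

## VI. Conclusions

In Gaussian relay networks of fixed fan-out $D\ge2$, the worst-case energy loss of parity forwarding is $K^{1/2+o(1)}$. A DF protocol attains this improvement by choosing parities with many disjoint local descriptions, so that relays with different observations can still transmit coherently. No code achieves a larger exponent.

The upper and lower bounds differ by a subpolynomial factor, most of which comes from the rate and locality of Reed–Muller codes. The construction uses freely chosen directed gains, and no claim is made for reciprocal gains or geometric path loss. The exact exponent when the fan-out grows as a small power of $K$ is also left open.
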